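# Optimal Rates for Boosting with Tempered Exponential Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

The $t$-AdaBoost algorithm of Nock, Amid and Warmuth replaces AdaBoost's distribution on the examples by a tempered exponential measure. Their convergence theorem covers $t\in[0,1]$, uses an edge that is sensitive to the smallest weights, and pays a penalty when weights vanish. We remove these three restrictions. For every $t\in[0,2)$ and under the ordinary weak learning assumption with edge $\gamma$, a closed-form coefficient brings the empirical risk on $m$ examples to at most $\exp(-(2-t)\gamma^2J/(4m^{|1-t|}))$ in $J$ iterations. We then prove a lower bound that holds for *all* choices of coefficients. For small $\gamma$, zero empirical risk takes $\Theta(m^{|1-t|}\log(m)/\gamma^2)$ iterations. For $t\in[0,1]$, risk $\varepsilon$ takes $\Theta(\gamma^{-2}m^{1-t}\log(1+m^{t-1}\varepsilon^{t-2}))$ iterations once $\gamma\log(1/\gamma)\log m$ is small.

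## 1 Introduction

AdaBoost [6, 13] needs one assumption: at each iteration, the weak hypothesis has edge at least $\gamma$ on the current weights. Its empirical risk then decreases exponentially. Its weight update is a relative entropy projection [8]. Nock, Amid and Warmuth [11] tempered this projection with a parameter $t$. The resulting algorithm, $t$-AdaBoost, has bounded coefficients and can learn clamped models when $t<1$.

Their main result [11, Theorem 2] gives exponential convergence under a different assumption. The edge is divided by a quantity that a single light example can make arbitrarily large, and weights equal to zero add a penalty. The range $t>1$ is explored only experimentally. This leaves open whether $t$-AdaBoost boosts an ordinary weak learner, and how fast. With the coefficients of that theorem, it may never reach zero empirical risk (Lemma 1).

**In this paper**, we prove exponential convergence for all $t\in[0,2)$ under the ordinary weak learning assumption, with no condition on the weights (Theorem 1). The coefficient can be taken in closed form or from the exact projection. For the projection and $t<1$, we also obtain the iteration bound of [11], with the same constant, for a larger edge and with no penalty.

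The rate under the ordinary assumption contains a factor $m^{|1-t|}$. Since $t$-AdaBoost leaves its coefficients to the user, one may hope that a better choice would remove this factor.

**In this paper**, we show that no choice does (Theorem 2). Our weak learner defeats every rule for the coefficients and every way of aggregating the weak hypotheses. For small $\gamma$, the upper and lower bounds match in $m$, $\gamma$ and $\varepsilon$ (Corollary 2). All proofs are in the Appendix.

## 2 Related work

The closest work is [11], whose conference version also states the convergence result for margins. The algorithm, the clamped models and the unravelling of weights (Lemma A) are theirs. We know of no later improvement of their rate and of no lower bound specific to $t$-AdaBoost.

Boosting with other potentials has a longer history. Duffy and Helmbold [4] give conditions under which a potential does or does not yield a booster. Cesa-Bianchi and Lugosi [3] treat boosting and polynomial potentials through regret. Mansour, Nock and Williamson [9] obtain $O(1/(\gamma^2\varepsilon^2))$ iterations for a class of proper losses that includes the square loss. We reuse the familiar step, found there, of bounding the mean weight from below by the risk. Our $m$-free bound $O(1/(\gamma^2\varepsilon^{2-t}))$ has the same order at $t=0$ and is smaller for $t>0$. Nock and Mansour [12] handle nearly arbitrary losses under an additional regularity assumption on the weights.

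Our one-step estimates have known relatives. The first is an analogue, for tempered measures, of Pinsker's inequality for Tsallis entropies, whose optimal constants on the probability simplex are due to Beretta, Cesari and Colomboni [2]. The second is a form of the smoothness of $\ell_p$ norms [1] that underlies $p$-norm algorithms [7].

Lower bounds such as Freund's $\Omega(\gamma^{-2}\log(1/\varepsilon))$ [5] also apply to AdaBoost, so they cannot detect the cost of tempering. Our construction borrows the principle of the Zeno effect [10]: a vector can be steered through many small turns at little loss of length.

## 3 Definitions

Throughout, $t\in[0,2)$, $t^*=1/(2-t)$, $[m]=\{1,\dots,m\}$, $[z]_+=\max\{0,z\}$, and
$$\log_t z=\frac{z^{1-t}-1}{1-t},\qquad \exp_t z=[1+(1-t)z]_+^{1/(1-t)},\qquad M_s(a,b)=\Big(\frac{a^s+b^s}{2}\Big)^{1/s}.$$
The cases $t=1$ and $s=0$ are limits. Functions act on vectors coordinate-wise.

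The sample is $\{(x_i,y_i):i\in[m]\}$ with $y_i=\pm1$. The empirical risk $F_{0/1}(H)$ is the fraction of examples with $\mathrm{sign}\,H(x_i)\ne y_i$. The tempered exponential loss is $F_t(H)=\frac1m\sum_i\exp_t^{2-t}(-y_iH(x_i))$.

Weak hypotheses are real valued, as in [11]. We scale them so that $u_{ji}=y_ih_j(x_i)\in[-1,1]$.

**Definition 1.** The *edge* of $h_j$ on weights $\mathbf q_j\ge\mathbf 0$ is $\gamma_j=\mathbf q_j^\top\mathbf u_j/\|\mathbf q_j\|_1$. A *$\gamma$-weak learner* ensures $|\gamma_j|\ge\gamma$ at every iteration.

## 4 Tempered boosting under the weak learning assumption

> **Algorithm 1: $t$-AdaBoost [11]**
>
> Step 1: let $\mathbf q_1=m^{-t^*}\mathbf 1$.
>
> Step 2: for $j=1,\dots,J$:
> - Step 2.1: obtain $h_j$ from the weak learner on weights $\mathbf q_j$.
> - Step 2.2: pick $\mu_j\in\mathbb R$.
> - Step 2.3: let $\mathbf q_{j+1}=\exp_t(\log_t\mathbf q_j-\mu_j\mathbf u_j)/Z_j$, where $Z_j$ ensures $\sum_iq_{(j+1)i}^{2-t}=1$.
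> - Step 2.4: let $\alpha_j=m^{1-t^*}\big(\prod_{k<j}Z_k\big)^{1-t}\mu_j$.

For $t>1$, $\mu_j$ must keep the weights finite. If $Z_j=0$, the algorithm stops, and its risk is then zero.

**Models.** The linear classifier is $H_J=\sum_{j\le J}\alpha_jh_j$. For $t<1$, the clamped classifier $H^c_J$ starts from $H^c_0=0$, and $H^c_j$ is $H^c_{j-1}+\alpha_jh_j$ truncated to $[-\frac1{1-t},\frac1{1-t}]$.

**The known guarantee.** Let $t\in[0,1)$ and suppose that no weight is zero. Put
$$R_j=\max_i\frac{|u_{ji}|}{q_{ji}^{1-t}},\qquad\rho_j=\frac{\mathbf q_j^\top\mathbf u_j}{R_j},\qquad \mu_j=\frac1{(1-t)R_j}\cdot\frac{(1+\rho_j)^{1-t}-(1-\rho_j)^{1-t}}{(1+\rho_j)^{1-t}+(1-\rho_j)^{1-t}}.\tag{1}$$
Theorem 2 of [11] bounds the risk by $\prod_jZ_j^{2-t}$, with
$$Z_j^{2-t}\le K_t(\rho_j)=\frac{1-\rho_j^2}{M_{1-t}(1-\rho_j,1+\rho_j)}.$$
Its authors deduce that $(2t^*/\gamma^2)\log(1/\varepsilon)$ iterations suffice if all $|\rho_j|\ge\gamma$. When some weights are zero, $\rho_j$ is modified and $K_t(\rho_j)$ is multiplied by a penalty of at least $1$. A weak learner need not keep $\rho_j$ away from zero.

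**Lemma 1.** *For every $t\in[0,1)$, there are a sample and a $1/4$-weak learner with $\pm1$-valued hypotheses such that, with coefficients (1), $H_J$ and $H_J^c$ have positive empirical risk for all $J\ge 1$.*

(Proof in Appendix, Section I.2.)

**General convergence.** Let $\bar q_j$ be the mean of the coordinates of $\mathbf q_j$ if $t<1$, and their maximum if $t\ge1$. Let $s_j=\|\mathbf q_j\|_1\,\bar q_j^{\,1-t}$.

**Theorem 1.** *Let $t\in[0,2)$. At each iteration, choose*
$$\mu_j=\mathrm{sign}(\gamma_j)\cdot\bar q_j^{\,1-t}\cdot\log_t(1+|\gamma_j|),\tag{2}$$
*or any coefficient whose $Z_j$ is no larger. Then for $H=H_J$, and for $H=H_J^c$ if $t<1$,*
$$F_{0/1}(H)\le F_t(H)\le\prod_{j=1}^JZ_j^{2-t}.\tag{3}$$
*Each factor satisfies*
$$Z_j^{2-t}\le1-\frac{s_j\gamma_j^2}{2t^*(1+|\gamma_j|/3)^t},\qquad\text{and}\qquad s_j\ge m^{-|1-t|}.\tag{4}$$
*If $t<1$, $\mathbf u_j\neq\mathbf 0$ and $\mu_j$ minimizes $Z_j$, then also*
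$$Z_j^{2-t}\le(1-\tau_j^2)^{1/(2t^*)},\qquad\text{where }\ \tau_j=\frac{\mathbf q_j^\top\mathbf u_j}{\|\mathbf u_j\|_{(2-t)/(1-t)}}.\tag{5}$$
*These bounds allow zero weights. When there are none, $|\tau_j|\ge|\rho_j|$.*

(Proof in Appendix, Section I.3.) We discuss the two sides of $t=1$ in turn.

**Case $t<1$.** Minimizing $Z_j$ is the tempered entropy projection of [11, Theorem 1]. The per-iteration bound of [11] holds a fortiori at the minimizer. One may therefore take the least of that bound, (4) and (5) at each iteration.

By (5), $(2t^*/\gamma^2)\log(1/\varepsilon)$ iterations suffice as soon as all $|\tau_j|\ge\gamma$, however many weights vanish. Unlike $\rho_j$, the edge $\tau_j$ is not driven to zero by a light example. The closed form (2) keeps the coefficients bounded, with $|\alpha_j|\le|\gamma_j|$.

Margins are covered too. For $0\le\theta<1/(1-t)$, Markov's inequality bounds the fraction of examples with $y_iH(x_i)\le\theta$ by $F_t(H)/\exp_t^{2-t}(-\theta)$.

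**Case $t>1$.** The experiments of [11] suggest that boosting is possible in this range, but also report infinite weights for $t$ near $2$. With (2), the weights stay finite and convergence holds on all of $(1,2)$.

**Corollary 1.** *Use the coefficients and classifiers of Theorem 1 with a $\gamma$-weak learner. For all $t\in[0,2)$,*
$$F_{0/1}(H)\le\exp\Big(-\frac{\gamma^2J}{4t^*m^{|1-t|}}\Big).\tag{6}$$
*For $t\in[0,1]$ and $\varepsilon\in(0,1)$, the first iteration $J$ at which the risk is at most $\varepsilon$ satisfies*
$$J\le\frac{8t^*}{\gamma^2}\,m^{1-t}\log\Big(1+\frac1{m^{1-t}\varepsilon^{2-t}}\Big)\le\frac{8t^*}{\gamma^2\varepsilon^{2-t}}.\tag{7}$$

(Proof in Appendix, Section I.4.)

## 5 A lower bound for all choices of coefficients

We now keep only the initial weights and the weight update of Algorithm 1. The booster may choose each $\mu_j$, of either sign, after seeing $h_j$. It may output any classifier $x\mapsto f(h_1(x),\dots,h_J(x))$, with $f$ depending on the whole run. This includes linear and clamped models with arbitrary leveraging coefficients.

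Let $J^\star(t,m,\gamma,\varepsilon)$ be the least number of iterations within which such a booster can guarantee risk at most $\varepsilon$, for all samples of size $m$ and all $\gamma$-weak learners. Zero risk corresponds to $\varepsilon=1/(2m)$.

**Theorem 2.** *Let $t\in[0,2)$, $0<\gamma\le1/160$ and $\varepsilon\ge1/(2m)$. Let $N$ be a power of two with $1\le N\le m/8$. Put $\kappa=52\gamma\log(1/\gamma)$ and*
$$\Lambda=N^{1-t^*+\kappa}\quad(t\le1),\qquad\qquad\Lambda=\min\{\sqrt N,\,2^{1/(t-1)}\}\quad(t>1).$$
*Then*
$$J^\star(t,m,\gamma,\varepsilon)>\frac{N^{|1-t|}}{1296\,\gamma^2}\cdot\log\frac1{64\,\varepsilon\Lambda}.\tag{8}$$

(Proof in Appendix, Section I.5.) The weak learner abstains on a small set of examples, which it can afford as long as the other examples carry most of the weight. It maintains a distribution, the *guard*, and only returns hypotheses with zero edge on the guard. No coefficient can then decrease a certain power mean of the unnormalized weights.

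When the booster's weights come close to the guard, the weak learner moves the guard by $O(\gamma)$. Once the guard is split between a large and a small set, a move costs only a fraction $O(\gamma^2N^{-|1-t|})$ of the power mean.

**Corollary 2.** *Let $m\ge8$, $\gamma\le1/160$ and $\varepsilon\ge1/(2m)$. Hidden constants below are absolute, except that the upper bounds in (i) and (iii) carry a factor $t^*$.*

*(i) For $t\in[0,2)$, $\gamma\le1/2000$ and $m$ larger than an absolute constant, zero risk takes*
$$J^\star=\Theta\big(m^{|1-t|}\log(m)/\gamma^2\big).$$

*(ii) For $t\in[0,1]$, $\varepsilon\le1/400$ and $\kappa\log m\le1$,*
$$J^\star=\Theta\Big(\frac{m^{1-t}}{\gamma^2}\log\Big(1+\frac1{m^{1-t}\varepsilon^{2-t}}\Big)\Big).$$

*(iii) For $t\in(1,2)$ and $\varepsilon\le(64\cdot2^{1/(t-1)})^{-2}$, $J^\star=\Theta\big(m^{t-1}\log(1/\varepsilon)/\gamma^2\big)$.*

*(iv) For $t\in[0,1)$ and $\varepsilon\le1/128$, $\sup_mJ^\star=\Omega\big(\gamma^{-2}(128\varepsilon)^{-(1-t)/(1-t^*+\kappa)}\big)$.*

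(Proof in Appendix, Section I.6.) The exponent of $1/\varepsilon$ in (iv) is positive, so no exponential rate independent of $m$ exists for $t<1$. It tends to $2-t$ as $\gamma\to0$, so the exponent in the last bound of (7) cannot be lowered.

## 6 Discussion: choosing the temperature

By Corollary 2(i), $t$-AdaBoost matches AdaBoost's $O(\log(m)/\gamma^2)$ iterations to zero risk exactly when $|1-t|=O(1/\log m)$. This window is useful: $t=1-1/\log m$ keeps that rate and gives a clamped model whose partial sums all lie in $[-\log m,\log m]$.

These are worst-case statements about training, and they do not conflict with the gains in test error reported in [11]. On a given run, the slowdown in (4) is $1/s_j$. It can be monitored, and it equals $1$ for uniform weights.

## 7 Conclusion

With suitable coefficients, $t$-AdaBoost boosts an ordinary weak learner for every $t\in[0,2)$. The price of tempering, for zero risk, is a factor $m^{|1-t|}$.

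Three questions remain. Our lower bound uses real-valued hypotheses that may abstain, and we do not know the optimal rate for $\pm1$-valued ones. For fixed $\gamma$ and unbounded $m$, the exponents of $1/\varepsilon$ in our bounds differ by $O_t(\gamma\log(1/\gamma))$. Finally, the factor $t^*$ separates the bounds as $t\to2$.

---

# Appendix

Lemmas stated here are labelled by letters. We write $\sigma=1-t$ and $r=2-t$, and $\mathbb E$ denotes the average over $i\in[m]$.

## I Supplementary material on proofs

### I.1 Unnormalized weights

Let $c_j=m^{t^*}\prod_{k<j}Z_k$ and $\mathbf Q_j=c_j\mathbf q_j$. Let $L_j=\mathbb E\,Q_{ji}$ and $\Phi_j=\mathbb E\,Q_{ji}^r=\prod_{k<j}Z_k^r$. The next lemma is from [11], and we include a short proof.

**Lemma A.** *For any coefficients, $\mathbf Q_1=\mathbf 1$ and*
$$\mathbf Q_{j+1}=\exp_t(\log_t\mathbf Q_j-\alpha_j\mathbf u_j),\qquad\text{hence}\qquad\log_t\mathbf Q_{j+1}\ge\log_t\mathbf Q_j-\alpha_j\mathbf u_j.\tag{9}$$
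*Moreover, (3) holds and $F_{0/1}(H)\le L_{J+1}$.*

*Proof.* We have $\alpha_j=c_j^\sigma\mu_j$ and $c\exp_t(\log_tq-\mu u)=\exp_t(\log_t(cq)-c^\sigma\mu u)$, which gives the recursion. The inequality in (9) follows because $\log_t\exp_tz=\max\{z,-1/\sigma\}$ for $t<1$, while $\log_t\exp_tz=z$ for $t\ge1$ whenever $\exp_tz$ is finite. Summing it gives $\log_tQ_{(J+1)i}\ge-y_iH_J(x_i)$.

For $t<1$, compare
$$y_iH_j^c(x_i)\ge\min\{1/\sigma,\ y_iH^c_{j-1}(x_i)+\alpha_ju_{ji}\}$$
with
$$-\log_tQ_{(j+1)i}=\min\{1/\sigma,\ -\log_tQ_{ji}+\alpha_ju_{ji}\}.$$
By induction, $\log_tQ_{(J+1)i}\ge-y_iH_J^c(x_i)$.

In both cases $Q_{(J+1)i}\ge\exp_t(-y_iH(x_i))$, and the right-hand side is at least $1$ on misclassified examples. Averaging the $r$-th and first powers gives the claims. ∎

### I.2 Proof of Lemma 1

Take $m=n+2$, where $n\ge15\cdot3^{1/\sigma}$ is a multiple of $3$. Each $h_j$ is right on example $1$ and wrong on example $2$. Among the other $n$ examples, it is wrong exactly on the $n/3$ lightest.

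Suppose that before iteration $j$ all weights and all $\alpha_k$ have been positive, as holds for $j=1$. Then $Q_{ji}^\sigma=1-\sigma\sum_{k<j}\alpha_ku_{ki}$. Example $1$ forces $\sigma\sum_{k<j}\alpha_k<1$. Hence $Q_{j2}<2^{1/\sigma}$, and the mean of $Q_{ji}^\sigma$ over the last $n$ examples exceeds $2/3$. By Jensen's inequality their total weight $G$ is at least $n(2/3)^{1/\sigma}\ge15Q_{j2}$. Therefore
$$\gamma_j\ge\frac{Q_{j1}+G/3-Q_{j2}}{Q_{j1}+G+Q_{j2}}\ge\frac14.$$

Also $0<\mathbf q_j^\top\mathbf u_j<\sum_iq_{ji}|u_{ji}|\le R_j$, so $\rho_j\in(0,1)$ and (1) gives $0<\sigma\mu_jR_j<1$. Thus $\alpha_j>0$ and $q_{ji}^\sigma-\sigma\mu_ju_{ji}\ge q_{ji}^\sigma(1-\sigma\mu_jR_j)>0$, which completes the induction. Since all $\alpha_j$ are positive, both classifiers always misclassify example $2$. ∎

### I.3 Proof of Theorem 1

Lemma A gives (3). Fix an iteration and drop its index, writing $\gamma$ for $\gamma_j$. Changing $h$ to $-h$ if needed, assume $\gamma>0$; the case $\gamma=0$ is trivial. Define
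$$\mathbf Q(\alpha)=\exp_t(\log_t\mathbf Q-\alpha\mathbf u),\qquad\Phi(\alpha)=\mathbb E\,Q_i(\alpha)^r,\qquad\psi(\alpha)=\mathbb E\,u_iQ_i(\alpha).$$
Then $Z^r=\Phi(\alpha)/\Phi(0)$, $\psi(0)=\gamma L$, and $\Phi$ is $C^1$ with $\Phi'=-r\psi$. The function $\psi$ is locally Lipschitz. Almost everywhere, with $0^0=1$,
$$0\le-\psi'(\alpha)\le\mathbb E\,u_i^2Q_i(\alpha)^t.\tag{10}$$

Let $\lambda=L$ if $t<1$ and $\lambda=\max_iQ_i$ if $t\ge1$. Put $\alpha(z)=\lambda^\sigma\log_t(1+z)$. Choice (2) corresponds to $\alpha(\gamma)$.

**Lemma B.** *For $z\in[0,\gamma]$, the weights $\mathbf Q(\alpha(z))$ are finite and $\psi(\alpha(z))\ge L(\gamma-z)$.*

*Proof.* **Case $t<1$.** For $\alpha\ge0$ we have $Q_i(\alpha)\le(Q_i^\sigma+\sigma\alpha)^{1/\sigma}$. The right-hand side is concave in $Q_i$, since its derivative $(1+\sigma\alpha Q_i^{-\sigma})^{1/\sigma-1}$ is nonincreasing. Jensen's inequality gives
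$$\mathbb E\,Q_i(\alpha)\le\bar L(\alpha):=(L^\sigma+\sigma\alpha)^{1/\sigma}.$$
By (10) and Jensen's inequality again, $-\psi'\le\bar L^{\,t}=\bar L'$. Integrating, and using $\bar L(\alpha(z))=L(1+z)$, proves the claim.

**Case $t\ge1$.** Here $Q_i(\alpha(z))=Q_i\exp_t(b_i)$ with $b_i=-\alpha(z)u_iQ_i^{t-1}$, and $|b_i|\le\log_t(1+z)\le z$. By convexity and monotonicity of $\exp_t$,
$$1-z\le1+b_i\le\exp_t(b_i)\le1+z.$$
So each weight changes by at most $zQ_i$, and $\psi$ changes by at most $zL$. ∎

**Proof of (4).** By Lemma B,
$$\Phi(0)-\Phi(\alpha(\gamma))\ge rL\lambda^\sigma\int_0^\gamma\frac{\gamma-z}{(1+z)^t}\,dz\ge\frac{rL\lambda^\sigma\gamma^2}{2(1+\gamma/3)^t}.\tag{11}$$
The last step is Jensen's inequality: the measure $(\gamma-z)\,dz$ on $[0,\gamma]$ has mass $\gamma^2/2$ and barycenter $\gamma/3$. By homogeneity, $L\lambda^\sigma/\Phi(0)=\|\mathbf q\|_1\bar q^{\,\sigma}=s$, which gives the bound on $Z^r$.

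If $t<1$, then $s=\|\mathbf q\|_1^rm^{-\sigma}\ge m^{-\sigma}$, because $\|\mathbf q\|_1\ge\|\mathbf q\|_r=1$. If $t\ge1$, then $\bar q\le\|\mathbf q\|_1$ gives $s\ge\|\mathbf q\|_1^r$. Concavity gives $1=\sum_iq_i^r\le m^{1-r}\|\mathbf q\|_1^r$, so $s\ge m^{\sigma}$. This proves (4).

For $t<1$ we also have $L_j\le\Phi_j^{1/r}\le1$, so (2) gives $|\alpha_j|\le|\gamma_j|$, as stated in Section 4.

**Proof of (5).** Let $t<1$, $p=r/\sigma$ and $U=(\mathbb E|u_i|^p)^{1/p}$. The function $\Phi$ is convex, and in each direction it is either unbounded or eventually constant. It thus has a minimizer $\alpha^*>0$, with $\psi\ge0$ on $[0,\alpha^*]$ and $\psi(\alpha^*)=0$.

Since $2/p+t/r=1$, Hölder's inequality in (10) gives $-\psi'\le U^2\Phi^{t/r}$. Almost everywhere on $[0,\alpha^*]$,
$$(\psi^2)'\ge-2U^2\psi\,\Phi^{t/r}=U^2(\Phi^{2/r})'.$$
Integrating gives
$$Z^2\le1-\frac{\psi(0)^2}{U^2\Phi(0)^{2/r}}=1-\tau^2,$$
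where the powers of $m$ cancel because $1/p+1/r=1$. This is (5).

Finally, if $\mathbf q>\mathbf 0$, then $\|\mathbf u\|_p^p=\sum_iq_i^r\,|u_i/q_i^\sigma|^p\le R^p$, so $|\tau|\ge|\rho|$. ∎

### I.4 Proof of Corollary 1

Since $(1+|\gamma_j|/3)^t<2$, (3) and (4) give (6).

For (7), suppose that the risk exceeds $\varepsilon$ after each of the first $J-1$ iterations. For $j\le J$, Lemma A and $L_1=1$ give $L_j>\varepsilon$. Also $L_j^r=s_j\Phi_j\ge m^{-\sigma}\Phi_j$. With $\Psi_j=\Phi_j+m^\sigma\varepsilon^r$, it follows that $L_j^r\ge m^{-\sigma}\Psi_j/2$. By (11),
$$\Psi_{j+1}\le\Psi_j-\frac{r\gamma^2}4L_j^r\le\Big(1-\frac{r\gamma^2}{8m^\sigma}\Big)\Psi_j.$$
As $\Psi_1=1+m^\sigma\varepsilon^r$ and $\Psi_{J+1}\ge m^\sigma\varepsilon^r$, the first bound in (7) follows. The second uses $\log(1+z)\le z$. ∎

### I.5 Proof of Theorem 2

Let $J\ge0$ be an integer no larger than the right-hand side of (8); if there is none, there is nothing to prove. In particular $\varepsilon\le1/64$. We build a weak learner that has edge at least $\gamma$ for $J$ iterations and leaves every aggregate with risk above $\varepsilon$. Afterwards it may return the labels themselves.

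#### I.5.1 The weak learner

Take distinct observations, so that any $\mathbf u\in[-1,1]^m$ is realized by a hypothesis. Fix a set $B$ of $2(\lfloor\varepsilon m\rfloor+1)\le4\varepsilon m$ examples, half from each class. All hypotheses will vanish on $B$. Every aggregate is then constant on $B$ and has risk above $\varepsilon$. Also, $Q_{ji}=1$ on $B$ at all times.

Let $n$ be the largest power of two with $n\le m/4$, so that $n>m/8$ and $n\ge2N$. Let $\eta=1/\lfloor1/(16\gamma)\rfloor$, so that
$$16\gamma\le\eta\le18\gamma,\qquad\eta\le1/10.$$

The weak learner maintains three disjoint *blocks* $X,Y,C\subseteq[m]\setminus B$ with $|X|=|Y|$. It also maintains a *position* $a\in\{0,\eta,2\eta,\dots,1\}$, initially $0$. The *guard* $\mathbf g$ is the distribution that is uniform within each block and has block masses
$$g_X=\frac{1-a}4,\qquad g_Y=\frac{1+a}4,\qquad g_C=\frac12.$$

A *move* changes $a$ by $\pm\eta$, according to the following schedule.

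- **Stages.** If $t\le1$ and $N>1$, start with $|X\cup Y|=|C|=n$ and run $\ell=\log_2N$ stages. Within a stage, each move increases $a$. The stage ends when $a=1$, so that $X$ has no mass. Block $X$ is then dropped, the blocks are relabelled, and $a$ is reset to $0$.
- **Relabelling.** After each of the first $\ell-1$ stages, the two halves of $Y$ become the new $X$ and $Y$. After the last stage, the two halves of $C$ become $X$ and $Y$, the old $Y$ becomes $C$, and the final phase begins. Relabelling does not change $\mathbf g$.
- **Final phase.** Moves alternate the position between $0$ and $\eta$. If $t>1$ or $N=1$, start directly in this phase, with $|C|=n$ and $|X\cup Y|=n/N$.

Let $\beta=|C|/|X\cup Y|$. In stage $l+1$ we have $\beta=2^l$. In the final phase we have $\beta^\sigma=N^{-|\sigma|}$.

For the current weights, let $W=\sum_{i\notin B}Q_i$, and for a block $G$ let $\pi_G=\sum_{i\in G}Q_i/W$. At each iteration, the weak learner does the following.

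1. It relabels if a stage ended at the previous iteration.
2. It makes one move if $|\pi_G-g_G|<2\gamma$ for all three blocks.
3. It picks a block $G$ with $|\pi_G-g_G|\ge2\gamma$ and returns
$$u_i=\mathrm{sign}(\pi_G-g_G)\cdot(\mathbb 1_{i\in G}-g_G)\quad(i\notin B),\qquad u_i=0\quad(i\in B).$$

Step 3 is always possible, because a move changes $g_Y$ by $\eta/4\ge4\gamma$. The vector $\mathbf u$ lies in $[-1,1]^m$ and satisfies $\mathbf g^\top\mathbf u=0$. It is constant on each block. New blocks are subsets of old ones, so $\mathbf Q$ is also constant on each block.

The edge of $\mathbf u$ is $|\pi_G-g_G|\cdot W/(W+|B|)$. It therefore suffices to prove that
$$W\ge4\varepsilon m\quad\text{at each of the first }J\text{ iterations.}\tag{12}$$

#### I.5.2 A quantity that the booster cannot decrease

Let
$$V=\exp_t\Big(\sum_ig_i\log_tQ_i\Big),$$
which is the power mean of $\mathbf Q$ under $\mathbf g$ with exponent $\sigma$. Initially $V=1$. By (9) and $\mathbf g^\top\mathbf u=0$, a weight update does not decrease $V$, whatever the coefficient. Only moves can decrease it. A move keeps $V$ positive, since $\pi_C>0$ when it is made. So $W>0$ throughout.

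Put $\xi_X=4\pi_X$, $\xi_Y=4\pi_Y$ and $\xi_C=2\pi_C$. The values of $\mathbf Q$ on $X,Y,C$ are $W/(2|C|)$ times $\beta\xi_X,\beta\xi_Y,\xi_C$ respectively. Each $\xi$ is at most $4$, so monotonicity of power means gives
$$V\le2W\cdot M_\sigma\Big(\frac1{|C|},\frac1{|X\cup Y|}\Big).$$
One of $C$ and $X\cup Y$ has size $n$ and the other has size $n/2^l$. Here $l$ is the number of earlier stages during a stage, and $l=\log_2N$ in the final phase. Hence
$$W\ge\frac{nV}{2P_l},\qquad\text{where }P_l=M_\sigma(1,2^l).\tag{13}$$

#### I.5.3 The effect of moves

For fixed weights and $\sigma\ne0$, the value of $V$ at position $a$ is $\frac W{2|C|}D(a)^{1/\sigma}$, where
$$D(a)=\frac{\beta^\sigma}4\Big((1+a)\xi_Y^\sigma+(1-a)\xi_X^\sigma\Big)+\frac{\xi_C^\sigma}2.$$
By the mean value theorem, a move from $a$ to $a'$ changes $\log V$ by
$$\Delta=(a'-a)\cdot\frac{\beta^\sigma}4\cdot\frac{\log_t\xi_Y-\log_t\xi_X}{D(\tilde a)}\tag{14}$$
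for some $\tilde a$ between $a$ and $a'$. This also holds for $\sigma=0$, where $D=1$. The condition that triggers a move implies
$$|\xi_Y-(1+a)|\le\eta,\qquad|\xi_X-(1-a)|\le\eta,\qquad|\xi_C-1|\le\eta.\tag{15}$$

**Lemma C.** *A move between positions $0$ and $\eta$, in either direction, has $|\Delta|\le4\eta^2\min\{1,\beta^\sigma\}$.*

*Proof.* By (15), every $\xi$ lies in $[1-2\eta,1+2\eta]$. Since $\log_t'(\xi)=\xi^{-t}$, we get $|\log_t\xi_Y-\log_t\xi_X|\le4\eta(1-2\eta)^{-2}$. Since $|\sigma|\le1$, we get $D(\tilde a)\ge(1-2\eta)(1+\beta^\sigma)/2$. By (14),
$$|\Delta|\le\frac{2\eta^2}{(1-2\eta)^3}\cdot\frac{\beta^\sigma}{1+\beta^\sigma},$$
and $(1-2\eta)^{-3}<2$. ∎

**Lemma D.** *Let $t\le1$ and $\omega=36\gamma\log(1/\gamma)$. The moves of the complete stage $l+1$ add at least $t^*\log(P_{l+1}/P_l)-\omega$ to $\log V$. Any initial part of the stage adds at least $-\omega$.*

*Proof.* For $z\in[0,1)$, define
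$$A(z)=\frac{\beta^\sigma}4\Big((1+z)^r+(1-z)^r\Big)+\frac12,\qquad\varphi(z)=\frac{\beta^\sigma}4\cdot\frac{\log_t(1+z)-\log_t(1-z)}{A(z)}.$$
We have $(\log A)'=r\sigma\varphi$, $A(0)=P_l^\sigma$ and $A(1)=P_{l+1}^\sigma$. Hence
$$\int_0^1\varphi=t^*\log(P_{l+1}/P_l).\tag{16}$$
For $\sigma=0$, both sides of (16) equal $\frac12\log2$ by direct computation.

Next, $A\ge\beta^\sigma/2$, $\log_t(1+z)\le1$ and $\log_t(1-z)\ge\log(1-z)$. These give $0\le\varphi(z)\le(1-\log(1-z))/2$, so
$$\int_0^1\varphi\le1,\qquad\int_{1-2\eta}^1\varphi\le\eta\Big(2+\log\frac1{2\eta}\Big).\tag{17}$$

The move from $a=0$ has $\Delta\ge-4\eta^2$ by Lemma C. Every later move of the stage has $\xi_Y\ge1\ge\xi_X$ by (15), so $\Delta\ge0$. As $4\eta^2\le\omega$, this proves the second claim.

Now consider a move from $a\ge2\eta$, and any $z\in[a-2\eta,a-\eta]$. By (15) and $\tilde a\in[a,a+\eta]$:

- $\xi_Y\ge1+z$;
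- $\xi_Y$ and $1+\tilde a$ are at most $(1+3\eta)(1+z)$;
- $\xi_X$ and $1-\tilde a$ are at most $1-z$;
- $\xi_C\le1+\eta$.

Since $0\le\sigma\le1$, these bounds give $D(\tilde a)\le(1+3\eta)^2A(z)$. Then (14) gives $\Delta\ge(1-6\eta)\,\eta\,\varphi(z)$. Averaging over $z$,
$$\Delta\ge(1-6\eta)\int_{a-2\eta}^{a-\eta}\varphi.$$
As $a$ runs through $2\eta,\dots,1-\eta$, these intervals tile $[0,1-2\eta]$. By (17), the whole stage adds at least
$$(1-6\eta)\int_0^{1-2\eta}\varphi-4\eta^2\ \ge\ \int_0^1\varphi-\eta\Big(8.4+\log\frac1{2\eta}\Big).$$
The subtracted term is at most $18\gamma\,(8.4-\log32+\log(1/\gamma))$. This is at most $\omega$, because $8.4-\log32<5<\log160$. Together with (16), this proves the first claim. ∎

#### I.5.4 Completing the proof

There is at most one move per iteration. By Lemma C and the choice of $J$, the moves of the final phase decrease $\log V$ by at most
$$4\eta^2N^{-|\sigma|}J\le1296\gamma^2N^{-|\sigma|}J\le\log\frac1{64\varepsilon\Lambda}$$
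in total.

**Case $t\le1$.** The gains in Lemma D telescope, and $P_0=1$. With $l$ as in (13), at all times
$$V\ge P_l^{t^*}\,e^{-\omega\log_2N}\cdot64\varepsilon\Lambda.$$
We have $P_l\le N$, $t^*\le1$ and $\omega/\log2\le\kappa$. So
$$V/P_l\ge N^{-(1-t^*+\kappa)}\cdot64\varepsilon\Lambda=64\varepsilon.$$

**Case $t>1$.** There are no stages, so $V\ge64\varepsilon\Lambda$. Since $\sigma<0$, the mean $P_l=M_\sigma(1,N)$ is at most the geometric mean $\sqrt N$. It is also at most $(1/2)^{1/\sigma}=2^{1/(t-1)}$. Thus $P_l\le\Lambda$, and again $V/P_l\ge64\varepsilon$.

In both cases, (13) gives $W\ge32\varepsilon n\ge4\varepsilon m$. This is (12), which completes the proof of Theorem 2. ∎

### I.6 Proof of Corollary 2

All upper bounds follow from Corollary 1. The lower bounds follow from (8) with suitable choices of $N$.

**(i) and (iii).** Take $N\in(m/16,m/8]$, so that $N^{|\sigma|}\ge m^{|\sigma|}/16$. In (i), $\kappa\le1/4$ and $1-t^*\le1/2$, so $\Lambda\le m^{3/4}$. With $\varepsilon=1/(2m)$, this gives $1/(64\varepsilon\Lambda)\ge m^{1/4}/32$, which is at least $m^{1/8}$ for $m\ge2^{40}$. In (iii), $\Lambda\le2^{1/(t-1)}$ gives $1/(64\varepsilon\Lambda)\ge\varepsilon^{-1/2}$.

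**(ii).** Here $\Lambda\le eN^{\sigma/r}$. Let $T=(64e\varepsilon)^{-r}\ge2$. Since $r\le 2$, whenever $N^\sigma\le T$ the bound (8) gives
$$2592\,\gamma^2J^\star\ge N^\sigma\log(T/N^\sigma).$$
Take the largest power of two $N$ with $N\le m/8$ and $N^\sigma\le T/2$.

- If $N>m/16$, use $\log z\ge\frac12\log(1+z)$ for $z\ge2$. The right-hand side is then at least $\frac1{32}m^\sigma\log(1+T/m^\sigma)$.
- Otherwise $(2N)^\sigma>T/2$. The right-hand side is then at least $\frac{\log2}4T\ge\frac{\log2}4m^\sigma\log(1+T/m^\sigma)$.

We conclude with $T\ge(64e)^{-2}\varepsilon^{-r}$ and $\log(1+cz)\ge c\log(1+z)$ for $c\in[0,1]$.

**(iv).** Take the largest power of two $N$ with $\Lambda\le1/(128\varepsilon)$, and any $m\ge\max\{8N,1/(2\varepsilon)\}$. Then $N\ge\frac12(128\varepsilon)^{-1/(1-t^*+\kappa)}$, and the logarithm in (8) is at least $\log2$. ∎
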